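# The Minimax Sample Complexity of Average-Reward Markov Games with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward Markov games model agents that interact indefinitely without discounting. For a single agent, and for many agents over a finite horizon, the sample complexity scales as $\varepsilon^{-2}$ with no exponential dependence on the number of agents. The optimal rate for many agents under the average reward has been unknown.

We determine it for Markov coarse correlated equilibria (CCE), given a generative model and at least polylogarithmically many agents. The minimax sample complexity is $\widetilde\Theta(\tau^2SA/\varepsilon^3)$, where $S$ is the number of states, $A$ is the size of the largest individual action set, and $\tau$ bounds the span of the value functions. The upper bound builds on the span-based variance analysis that Jiao and Li (2024) developed for robust Markov games. The lower bound holds for adaptive sampling and for arbitrary time-varying Markov policies, even in games with constant mixing time. We also show that history-dependent policies attain the rate $\varepsilon^{-2}$ with polynomial dependence on the number of agents.

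## 1 Introduction

In a Markov game, $m$ agents jointly control a Markov chain and each collects its own reward. The number of joint actions grows exponentially in $m$, so estimating the whole model is impractical. For finite-horizon games, this *curse of multiple agents* can be avoided by running no-regret learners at every state (Jin et al., 2021; Song et al., 2022). With a generative model, Q-FTRL finds a Markov $\varepsilon$-CCE from $\widetilde O(H^4S\sum_iA_i/\varepsilon^2)$ samples, where $H$ is the horizon and $A_i$ is the number of actions of agent $i$ (Li et al., 2022). For fixed $m$, this matches the single-agent lower bound.

Many systems have no natural horizon and are judged by their long-run average reward. For one agent, this criterion has sample complexity $\widetilde\Theta(\tau SA/\varepsilon^2)$, where $\tau$ is a mixing time or a span (Jin and Sidford, 2021; Wang et al., 2024; Zurek and Chen, 2024). For general-sum games, existing methods leave a gap. Estimating the model gives the rate $\varepsilon^{-2}$ at a cost proportional to $\prod_iA_i$. Running Q-FTRL with horizon $\tau/\varepsilon$ and repeating its policy avoids the product but gives $\varepsilon^{-4}$. This paper asks whether the single-agent rate remains attainable with many agents and, if not, what replaces it.

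### 1.1 Our contributions

Our starting point is an observation of Jiao and Li (2024) about robust games. Contaminating the transitions at level $R$ keeps the span of the value functions below $1/R$. A regret bound that ignores additive constants, combined with a telescoping sum of centered squares, then bounds the accumulated variance by $O(H/R)$ instead of $O(H^2)$. Average-reward games also have a horizon much longer than their span, and we show that this mechanism gives the exact rate for them.

- **Upper bound.** A polynomial-time algorithm learns a periodic Markov $\varepsilon$-CCE from $\widetilde O(\tau^2SA/\varepsilon^3)$ samples, for every $m$ and every $\varepsilon\in(0,1]$.
- **Lower bound.** Once $m$ exceeds a polylogarithmic threshold, every algorithm that outputs a Markov policy needs $\widetilde\Omega(\tau^2SA/\varepsilon^3)$ samples. This is our main technical result. Many agents therefore cost a factor $\tau/\varepsilon$ more than one.
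- **History-dependent policies.** If the policy may react to past actions, then $\mathrm{poly}(m,S,A,\tau)/\varepsilon^2$ samples suffice, up to logarithms. The exponent $3$ is thus the price of the Markov property.

| Result | Policy | Samples |
|---|---|---|
| Model estimation | Markov | $\mathrm{poly}(S,\tau)\prod_iA_i/\varepsilon^2$ |
| Li et al. (2022), repeated with period $\tau/\varepsilon$ | Markov | $\tau^2S\sum_iA_i/\varepsilon^4$ |
| Single-agent lower bound (Jin and Sidford, 2021) | | $\tau SA/\varepsilon^2$ |
| **Theorem 1** (upper bound) | Markov | $\tau^2SA/\varepsilon^3$ |
| **Theorem 2** (lower bound) | Markov | $\tau^2SA/\varepsilon^3$ |
| **Theorem 3** (upper bound) | history-dependent | $m^3\tau^2S^4A/\varepsilon^2$ |

*Table 1. Sample complexity of average-reward $\varepsilon$-CCE, omitting logarithms. The first two rows are direct adaptations of existing methods.*

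### 1.2 Related works

**Finite-horizon and discounted games.** Stationary CCE of discounted games are PPAD-hard to compute (Daskalakis et al., 2023). This has made non-stationary Markov CCE a standard target (Li et al., 2022; Cui et al., 2023). Farina et al. (2026), who study discounted games, list its optimal sample complexity as an open question. For robust games, Jiao and Li (2024) obtain $\widetilde O(H^3S\sum_iA_i\min\{H,1/R\}/\varepsilon^2)$. Wang (2026) treats total-variation uncertainty and, like Jin et al. (2021), uses each sample as feedback for all agents at once. We do the same.

**Average-reward games.** Earlier finite-sample results concern special structures, including zero-sum games (Wei et al., 2017), independent chains (Etesami, 2022) and potential games (Cheng et al., 2024). Sayin (2023) studies the approximation of infinite-horizon games by repeated finite-horizon equilibria. Equilibria enforced by threats come from the folk theorem (Dutta, 1995), which Munoz de Cote and Littman (2008) used algorithmically for two players.

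**Techniques.** Our bandit routine combines three known devices: a log-barrier with a payoff baseline (Wei and Luo, 2018), a negative regret term that absorbs estimation noise (Lee et al., 2020), and a bonus that generates this term (Zimmert and Lattimore, 2022). The lower bound hides a fixed point at the end of a long path, following Hirsch et al. (1989) and Babichenko (2016). It reveals random vectors one at a time, as in Carmon et al. (2020). Theorem 3 eliminates certificates of infeasibility, in the spirit of Papadimitriou and Roughgarden (2008). Its choice of queries is inspired by the centerpoint methods of Chen et al. (2024) and Haslebacher et al. (2025).

**Notations and organization.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(V)=\max V-\min V$, and $\Delta(\mathcal X)$ is the simplex over $\mathcal X$. Tildes in $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. Section 2 defines the problem, Section 3 states the algorithm and results, Section 4 proves Theorem 1, and Section 5 discusses what remains open. The other proofs are in the appendices, whose auxiliary symbols are local.

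## 2 Background

### 2.1 Standard Markov games

A game has a state space $\mathcal S$ of size $S$ and action sets $\mathcal A_i$ of sizes $A_i$. Put $\mathcal A=\prod_i\mathcal A_i$ and $A=\max_iA_i$. The kernel is $P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, and the rewards are $r_i:\mathcal S\times\mathcal A\to[0,1]$.

**Markov policies and value functions.** A *decision rule* is a map $\mathcal S\to\Delta(\mathcal A)$, so it may correlate the agents. A *Markov policy* $\pi=(\pi_t)_{t\ge1}$ is any sequence of decision rules. Let
$$V^\pi_{i,h:T}(s)=\mathbb E_\pi\Big[\sum_{t=h}^Tr_i(s_t,a_t)\,\Big|\,s_h=s\Big].$$
Let $V^{\star,\pi_{-i}}_{i,h:T}(s)$ be the largest such value that agent $i$ can obtain by acting independently while the others follow the marginal $\pi_{-i}$. It is attained by a deterministic Markov policy of agent $i$.

### 2.2 Average-reward Markov games

**Equilibria.** A policy $\pi$ is an *$\varepsilon$-CCE* if
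$$\mathsf{gap}(\pi):=\limsup_{T\to\infty}\frac1T\max_{i,s}\Big[V^{\star,\pi_{-i}}_{i,1:T}(s)-V^\pi_{i,1:T}(s)\Big]\le\varepsilon.\tag{1}$$

A *history-dependent policy* draws a joint recommendation from a distribution that may depend on past states, past actions and the policy's own earlier random choices. Its gap is also defined by (1). In this case we allow the deviating agent to use the whole past and its own current recommendation.

**The span condition.** For $\tau\ge1$, let $\mathcal G(\tau)$ be the class of games with
$$\mathrm{sp}(V^\pi_{i,1:T})\le\tau\quad\text{for all Markov policies }\pi\text{ and all }i,T.\tag{2}$$
The same bound then holds for $V^\pi_{i,h:T}$ and $V^{\star,\pi_{-i}}_{i,h:T}$.

If every sequence of $t_{\rm mix}$ decision rules halves total-variation distances, then (2) holds with $\tau=2t_{\rm mix}$. It holds with $\tau=1/R$ if the game is *$R$-contaminated*, meaning that $P=(1-R)P^0+R\rho$ for a kernel $P^0$ and a fixed $\rho\in\Delta(\mathcal S)$.

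Under (2), the gap of a Markov policy is attained by a single infinite-horizon deviation. To obtain it, concatenate the best responses for rapidly growing horizons.

**Sampling mechanism.** Both $P$ and $r$ are unknown. A query $(s,a)$ returns the rewards $(r_i(s,a))_i$ and an independent state $s'\sim P(\cdot|s,a)$. Queries may be chosen adaptively.

## 3 Sample-efficient average-reward Markov games

### 3.1 Algorithm description

The algorithm performs backward induction over $H\approx\tau/\varepsilon$ steps and repeats the resulting policy forever. At each step and state it calls a routine $\mathsf{Stage}(s,\{V_i\},\theta,\zeta,\delta)$, where the $V_i$ are continuation values.

**Sampling and policy updates.** Let $K$ be the least positive integer with $K\ge570A\iota^2/(\theta\zeta)$, where $\iota=\log(3mAK/\delta)$. Set $\kappa=\theta/10$ and $\eta=\kappa/(28\iota)$. Agent $i$ starts from the uniform distribution $p_i^1$ and sets $X_i^0=\min V_i$. Write $\rho_i^0(b)=A_i$ and $\rho_i^k(b)=\max_{j\le k}1/p_i^j(b)$.

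In round $k\in[K]$, the agents draw $a^k\sim\prod_ip_i^k$ and query $(s,a^k)$ once, obtaining a state $s^k$. Agent $i$ computes
$$X_i^k=r_i(s,a^k)+V_i(s^k),\qquad g_i^k(b)=\frac{(X_i^k-X_i^{k-1})\mathbb 1\{a_i^k=b\}}{p_i^k(b)}+\frac{\rho_i^k(b)-\rho_i^{k-1}(b)}{4\eta}.$$
It then updates
$$p_i^{k+1}=\arg\max_{p\in\Delta(\mathcal A_i),\ p\ge1/K}\big\{\eta\langle p,g_i^k\rangle-D_{\log}(p,p_i^k)\big\},$$
where $D_{\log}(p,q)=\sum_b\big(\frac{p(b)}{q(b)}-1-\log\frac{p(b)}{q(b)}\big)$.

**Value function estimation.** Let $\bar X_i=\frac1K\sum_{k=1}^KX_i^k$ and $\widehat\sigma_i^2=\frac1K\sum_{k=1}^K(X_i^k-\bar X_i)^2$. The routine returns
$$\pi=\frac1K\sum_{k=1}^K\prod_ip_i^k\qquad\text{and}\qquad v_i=\bar X_i+\kappa\widehat\sigma_i^2.$$
The variance bonus plays the same role as in Q-FTRL.

> **Algorithm 1.**
> 1. Set $H=\lceil2\tau/\varepsilon\rceil$, $\theta=1/(168H)$, $\zeta=\tau/(4H)$ and $\widehat V_{i,H+1}=0$.
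> 2. For $h=H,\dots,1$ and each $s\in\mathcal S$, let $\widehat\pi_h(\cdot|s)$ and $\{\widehat V_{i,h}(s)\}_i$ be the output of $\mathsf{Stage}(s,\{\widehat V_{i,h+1}\},\theta,\zeta,\delta/(SH))$.
> 3. Return the periodic policy $\widehat\pi=(\widehat\pi_1,\dots,\widehat\pi_H,\widehat\pi_1,\dots)$.

### 3.2 Main results

The first theorem is proved in Section 4.

**Theorem 1.** *Consider a game in $\mathcal G(\tau)$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a Markov policy with $\mathsf{gap}(\widehat\pi)\le\varepsilon$. Its number of samples is*
$$O\Big(\frac{\tau^2SA}{\varepsilon^3}\log^2\frac{2mSA\tau}{\varepsilon\delta}\Big).$$

The matching lower bound is proved in Appendix B.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds. Let $L=\log(SA\tau/\varepsilon)$, where $\varepsilon\in(0,1]$. Suppose that $\tau\ge4$, $S\ge C\log\tau$, $m\ge CL^2$, $\varepsilon\le c/L^5$, and $A_i\ge2$ for all $i$. Consider any algorithm that outputs a Markov policy $\widehat\pi$ after at most*
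$$\frac{c\,\tau^2SA}{\varepsilon^3L^6}$$
*queries. Then there is a $(1/\tau)$-contaminated game with these dimensions on which $\mathbb P(\mathsf{gap}(\widehat\pi)>\varepsilon)\ge1/50$.*

In the hard game, most agents form *clocks*. Their incentives force their joint action to keep changing over time. A clock can rest only at the end of a long hidden path, which the learner cannot reach. The slowest clock can be restarted, but at a cost of about $\tau$, so this is affordable only once every $\tau/\varepsilon$ steps. A Markov $\varepsilon$-CCE must therefore display about $\tau/\varepsilon$ different clock readings. For each state and reading, one further agent faces a separate bandit problem that takes about $A\tau/\varepsilon^2$ samples to solve.

The last theorem, proved in Appendix C, shows that this obstacle is specific to Markov policies.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. There is an algorithm that, on every game in $\mathcal G(\tau)$, uses $\widetilde O(m^3\tau^2S^4A/\varepsilon^2)$ samples and with probability at least $1-\delta$ returns a history-dependent policy with gap at most $\varepsilon$.*

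Since deviations may depend on the current recommendation, this policy is even an approximate correlated equilibrium. A two-armed bandit already requires $\Omega(\varepsilon^{-2})$ samples. Hence, among algorithms whose sample size is polynomial in $m$, the optimal exponent of $1/\varepsilon$ is $3$ for Markov policies and $2$ for history-dependent ones.

## 4 Analysis

### 4.1 Notations and technical lemmas

Both lemmas below are proved in Appendix A. The first bounds the mean of a temporal difference by its second moment.

**Lemma 1.** *Suppose that $\mathrm{sp}(V_i)\le B-1$ for all $i$, $\theta\le1/B$, and $\zeta\le1$. Let $(\pi,\{v_i\})$ be the output of $\mathsf{Stage}$. For a fresh joint action $a$ and $s'\sim P(\cdot|s,a)$, put $Z_i=r_i(s,a)+V_i(s')-v_i$. With probability at least $1-\delta$, for all $i$ and $b\in\mathcal A_i$,*
$$\min V_i\le v_i\le1+\max V_i,\tag{3}$$
$$|\mathbb E_\pi Z_i|\le\theta\,\mathbb E_\pi Z_i^2+\zeta,\tag{4}$$
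$$\mathbb E_{b\times\pi_{-i}}Z_i\le\theta\,\mathbb E_{b\times\pi_{-i}}Z_i^2+\zeta.\tag{5}$$

The second is a form of the centered telescoping argument of Jiao and Li (2024) that assumes nothing about the kernel.

**Lemma 2.** *Let $B\ge1$, $\theta\le1/(4B)$ and $\zeta\le1$. Let $v_{h_0},\dots,v_{H+1}\in\mathbb R^S$ have span at most $B$, with $v_{H+1}=0$ and $\min v_{h+1}\le v_h\le1+\max v_{h+1}$. Consider a random trajectory $(s_h,r_h)$ with $s_{h_0}=s$ and $r_h\in[0,1]$. Put $Z_h=r_h+v_{h+1}(s_{h+1})-v_h(s_h)$, and fix a sign $\sigma\in\{\pm1\}$. If*
$$\sigma\,\mathbb E[Z_h|s_h]\le\theta\,\mathbb E[Z_h^2|s_h]+\zeta\quad\text{for }h_0\le h\le H,$$
*then*
$$\sigma\Big(\mathbb E\sum_{h=h_0}^Hr_h-v_{h_0}(s)\Big)\le H(14B\theta+\zeta).$$

### 4.2 Proof of Theorem 1

Take $B=3\tau$. The parameters of Algorithm 1 satisfy $\theta\le1/(4B)$, $\zeta\le1$ and $H(14B\theta+\zeta)=\tau/2$. By a union bound, with probability at least $1-\delta$, inequalities (3)–(5) hold in every call whose inputs have span at most $B-1$. We work on this event.

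**Step 1. Bounding the span of $\widehat V_{i,h}$.** We show by backward induction that, for all $i$,
$$\|\widehat V_{i,h}-V^{\widehat\pi}_{i,h:H}\|_\infty\le\tau/2.\tag{6}$$
This is trivial at $h=H+1$. Suppose it holds at all steps after $h$. By (2), the estimates at those steps have span at most $2\tau\le B-1$. Hence (3)–(5) hold at steps $h,\dots,H$, and (3) gives $\mathrm{sp}(\widehat V_{i,h})\le B$. By (4), Lemma 2 applies with both signs to the trajectory of $\widehat\pi$ started at step $h$. This yields (6).

**Step 2. Bounding the best response.** By (5), Lemma 2 applies with $\sigma=1$ to the trajectory on which agent $i$ plays a Markov best response. Together with (6), this gives
$$V^{\star,\widehat\pi_{-i}}_{i,1:H}\le\widehat V_{i,1}+\tau/2\le V^{\widehat\pi}_{i,1:H}+\tau.$$

**Step 3. Passing to the average reward.** In each period, a deviating agent earns at most $\max_sV^{\star,\widehat\pi_{-i}}_{i,1:H}(s)$ in expectation, and an obedient agent earns at least $\min_sV^{\widehat\pi}_{i,1:H}(s)$. By Step 2 and (2), the first exceeds the second by at most $2\tau$. Therefore $\mathsf{gap}(\widehat\pi)\le2\tau/H\le\varepsilon$.

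The algorithm uses $SHK$ samples, where $K=O(A\iota^2H^2/\tau)$ and $H\le3\tau/\varepsilon$. This is the stated bound. ∎

## 5 Discussion

With many agents, learning an average-reward Markov CCE takes $\widetilde\Theta(\tau^2SA/\varepsilon^3)$ samples. Repeating a finite-horizon equilibrium is therefore optimal, provided the finite-horizon problem is solved at a cost governed by the span. Reusing samples across time steps cannot improve this rate, although the model is the same at every step.

Three questions remain open. Our lower bound needs polylogarithmically many agents, so it does not determine the rate for a fixed small $m$. It also hides information in the rewards, and we have not treated known rewards. Finally, Theorem 3 is sharp only in $\varepsilon$: its algorithm takes exponential time, and we do not claim that its dependence on $m$, $S$ or $\tau$ is optimal.

## Appendix A. Proof of technical lemmas

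### A.1 Proof of Lemma 1

Let $\mathbb E_k$ denote expectation given the first $k-1$ rounds. Suppose $W_k$ is adapted, $\lambda>0$ is fixed and $\lambda|W_k|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality give, with probability at least $1-e^{-\iota}$,
$$\sum_k(W_k-\mathbb E_kW_k)\le\lambda\sum_k\mathbb E_kW_k^2+\iota/\lambda.\tag{7}$$
We use (7) at most $3mAK$ times, so all uses hold together with probability at least $1-\delta$.

Fix an agent and drop its index. All $X^k$ lie in $I=[\min V,1+\max V]$, which has length at most $B$. Since $\widehat\sigma^2\le B(\max I-\bar X)$ and $\kappa B\le1$, we have $v\in I$. This proves (3). Below, $X=r(s,a)+V(s')$ denotes a fresh payoff.

**Proof of (4).** Take $K$ points of $I$ such that every point of $I$ is within $B/K$ of one of them. For each such point $c$, apply (7) with $\lambda=\kappa$ to $W_k=c-X^k$ and to $W_k=(X^k-c)+\kappa(X^k-c)^2$.

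The average of the first sequence is at least $c-v$, and the average of the second is at least $v-c$. In both cases $W_k^2\le4(X^k-c)^2$. Therefore
$$|v-\mathbb E_\pi X|\le5\kappa\,\mathbb E_\pi(X-c)^2+\frac{\iota}{\kappa K}.$$
For the point $c$ nearest to $v$, the right side is at most $10\kappa\,\mathbb E_\pi(X-v)^2+10\kappa B^2/K^2+\iota/(\kappa K)$. This gives (4).

**Proof of (5).** Put $Y_k=X^k-X^{k-1}$, and let $\mathbb E_k^b$ be $\mathbb E_k$ conditioned further on the agent playing $b$.

*The estimated gains.* For each $b$ and each $\rho\in\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$, apply (7) with $\lambda=8\eta\iota/\rho$ to
$$W_k=-\frac{Y_k\mathbb 1\{a^k=b\}}{p^k(b)}\,\mathbb 1\{1/p^k(b)\le\rho\}.$$
Here $\mathbb E_kW_k^2\le\rho\,\mathbb E_k^bY_k^2$. Use the value $\rho\in[\rho^K(b),2\rho^K(b))$. Then $\iota/\lambda\le\rho^K(b)/(4\eta)$, while the second terms of $g^k(b)$ sum to $(\rho^K(b)-A_i)/(4\eta)$. Hence, for every $b$,
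$$\sum_kg^k(b)\ge G(b)-\frac A{4\eta},\qquad G(b):=\sum_k\mathbb E_k^b[Y_k-8\eta\iota Y_k^2]\in[-2KB,KB].\tag{8}$$

*The regret.* Let $\beta_k(b)=p^k(b)(\rho^k(b)-\rho^{k-1}(b))$. This equals $1-\rho^{k-1}(b)/\rho^k(b)$, so it lies in $[0,1]$ and is at most $\log(\rho^k(b)/\rho^{k-1}(b))$. Thus $\sum_{k,b}\beta_k(b)\le A\log K\le A\iota$. Moreover,
$$x_{k,b}:=\eta p^k(b)g^k(b)=\eta Y_k\mathbb 1\{a^k=b\}+\beta_k(b)/4\le1/2.$$
For $x\le1/2$, we have $\max_{w>0}\{x(w-1)-(w-1-\log w)\}=-x-\log(1-x)\le x^2$. The optimality condition for $p^{k+1}$ therefore gives, for every feasible $u$,
$$\eta\langle u-p^k,g^k\rangle\le D_{\log}(u,p^k)-D_{\log}(u,p^{k+1})+\sum_bx_{k,b}^2.$$
Summing over $k$ and using $D_{\log}(u,p^1)\le A\iota$, we obtain
$$\sum_k\langle u,g^k\rangle\le\sum_k(Y_k+2\eta Y_k^2)+\frac{11A\iota}{8\eta}.$$

*Combining the two.* Let $u$ put mass $1/K$ on each action other than $b$. By (8), the left side above is at least $G(b)-3AB-A/(4\eta)$, and $3AB\le3A/(8\eta)$. The baselines $X^{k-1}$ cancel, leaving
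$$\mathbb E_{b\times\pi_{-i}}X-\bar X\le\frac{2\eta}K\sum_kY_k^2+\frac{8\eta\iota}K\sum_k\mathbb E_k^bY_k^2+\frac{2A\iota}{\eta K}.\tag{9}$$
For any real $c$, we have $Y_k^2\le2(X^k-c)^2+2(X^{k-1}-c)^2$. Also $\frac1K\sum_k(X^k-v)^2=\widehat\sigma^2+\kappa^2\widehat\sigma^4\le\frac54\widehat\sigma^2$. Taking $c=\bar X$ and $c=v$ gives, respectively,
$$\frac1K\sum_kY_k^2\le4\widehat\sigma^2+\frac{2B^2}K,\qquad\frac1K\sum_k\mathbb E_k^bY_k^2\le2\,\mathbb E_{b\times\pi_{-i}}(X-v)^2+\frac52\widehat\sigma^2+\frac{2B^2}K.$$
Since $\kappa=28\eta\iota$, the right side of (9) is at most
$$\kappa\widehat\sigma^2+\kappa\,\mathbb E_{b\times\pi_{-i}}(X-v)^2+\frac{57A\iota^2}{\kappa K}.$$
The first term is the bonus in $v$, and the last is at most $\zeta$. This proves (5). ∎

### A.2 Proof of Lemma 2

First let $\sigma=-1$. Put $U_h=v_h(s_h)-\min v_h\in[0,B]$ and $d_h=\min v_h-\min v_{h+1}\in[0,2B]$. Then $\sum_hd_h\le H$ and $U_h+Z_h=U_{h+1}+r_h-d_h$. Squaring the last identity gives
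$$Z_h^2\le U_{h+1}^2-U_h^2-2U_hZ_h+3B+2Bd_h.$$
By assumption, $\mathbb E[-2U_hZ_h]\le2B(\theta\,\mathbb EZ_h^2+\zeta)\le\frac12\mathbb EZ_h^2+2B$. Summing over $h$ and using $U_{H+1}=0$ yields $\sum_h\mathbb EZ_h^2\le14BH$. Consequently,
$$v_{h_0}(s)-\mathbb E\sum_hr_h=-\sum_h\mathbb EZ_h\le14BH\theta+H\zeta.$$

For $\sigma=1$, apply this case to the rewards $1-r_h$ and the vectors $H+1-h-v_h$. They satisfy the same conditions, and their temporal differences are $-Z_h$. ∎

## Appendix B. Proof of Theorem 2

### B.1 A dynamics that cannot stand still

Let $v=(v_j)_{j\ge0}$ have finitely many entries above $0.1$. Call $v_j+v_{j+1}$ its *window $j$*. Define the *target* $\Psi(v)$ by the first case that applies.

1. *Advance.* If some window is at least $0.95$, then $\Psi(v)=1+\max\{j:v_j+v_{j+1}\ge0.95\}$.
2. *Hold.* If some window is at least $0.85$, then $\Psi(v)=\max\{j:v_j\ge0.42\}$.
3. *Retreat.* If some window is at least $0.75$, then $\Psi(v)=\min\{j:v_j+v_{j+1}\ge0.65\}$.
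4. *Restart.* Otherwise, $\Psi(v)=0$.

For a finitely supported probability vector $w$, write $w_{\ge j}=\sum_{l\ge j}w_l$ and $q(w)=\max\{j:w_{\ge j}\ge0.4\}$. Call $w$ *heavy* if one of its windows is at least $0.73$. A target is *admissible for $w$* if it equals $\Psi(v)$ for some $v$ with $\|v-w\|_\infty\le0.01$.

**Lemma 3.** *Let $\alpha\in(0,1]$ and $\ell=\lceil5/\alpha\rceil$. Consider a finite sequence $w^{p+1}=(1-\alpha)w^p+\alpha\mu^p$, where each $\mu^p$ is a distribution on targets admissible for $w^p$.*

*(a) The indices split into at most two intervals such that, within each interval and for each integer $W\ge0$, $|q(w^p)-q(w^{p'})|\le W$ implies $|p-p'|<3\ell(W+2)$.*

*(b) At most $\ell$ of the vectors $w^p$ are not heavy.*

*Proof.* Write $y_j=w_j+w_{j+1}$. The corresponding window of $v$ is within $0.02$ of $y_j$. Note that $(1-\alpha)^\ell<0.01$. Call $w$ *locked* if some $y_j\ge0.93$, and then let $J$ be the largest such $j$.

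*Locked vectors.* Only advance and hold can occur. A hold target has mass at least $0.41$, so it lies in $\{J,J+1\}$. An advance uses a window of mass at least $0.93$, which must be window $J-1$ or $J$. So every target lies in $\{J,J+1\}$, and $1-y_J$ is multiplied by $1-\alpha$. The sequence therefore stays locked, and $J$ never decreases.

If $J$ is unchanged for $\ell$ steps, then $y_J\ge0.99$, and the target is $J+1$ for as long as $J$ remains unchanged. After $\ell$ further steps, $w_{J+1}\ge0.99$. Thus $J$ increases within every $2\ell$ steps. Also $q\in\{J,J+1\}$.

*Unlocked vectors.* Advance cannot occur. Hold and retreat targets $j$ satisfy $w_{\ge j}\ge0.4$, so every target is at most $q$. Hence $q$ does not increase.

We claim that the sequence cannot stay unlocked with the same $q$ at all indices $p,\dots,p+3\ell$. Suppose it does. From index $p+\ell$ on, $w_{\ge q+1}\le0.01$. If $q=0$, then $w$ is locked, so $q\ge1$.

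Put $Y=y_{q-1}$. From index $p+\ell$ on, the windows $j\le q-2$ have mass at most $0.6$, the windows $j\ge q+1$ have mass at most $0.01$, and $y_q\le Y+0.01$. This has three consequences.

- Retreat requires $Y\ge0.72$, and its target is then $q-1$.
- Hold requires $Y\ge0.82$, and its target then lies in $\{q-1,q\}$.
- Restart cannot occur when $Y\ge0.82$.

If $Y<0.82$ at all indices $p+\ell,\dots,p+2\ell-1$, then all these targets are below $q$. This forces $w_{\ge q}\le0.01$ at index $p+2\ell$, contradicting the definition of $q$. Otherwise $Y\ge0.82$ at one of these indices. From then on all targets lie in $\{q-1,q\}$, so $w$ becomes locked within $\ell$ steps. This proves the claim.

Splitting the indices into unlocked and locked ones now proves (a).

*Heaviness.* Consider the first vector that is not heavy. While $w$ is not heavy, the target is $0$ and the windows $j\ge1$ shrink. So $w$ becomes heavy within $\ell$ steps, with $y_0\ge0.73$. Then $q\le1$, and while $w$ is unlocked all targets are at most $1$, so $y_0$ does not decrease. Locked vectors are heavy. This proves (b). ∎

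### B.2 Construction of the hard instances

Let $M$ be the query budget in Theorem 2, rounded down, and let $N=M+1$. For a large universal constant $C_0$, set
$$\nu=10^{-3},\quad n_0=\lceil C_0L\rceil,\quad n=1000n_0,\quad D=\lfloor\log_2\tau\rfloor-1,\quad W=1000D,\quad\varepsilon_1=16000(D+2)\varepsilon.$$
Put $\alpha_k=2^{-k}$ for $k\in[D]$, and $\alpha_0=\alpha_D$. Then $\sum_{k=0}^D\alpha_k=1$ and $1/\tau\le\alpha_D/2<2/\tau$. For small $c$, we have $\varepsilon_1\le1/2$.

**Agents.** An agent with $A$ actions is the *guesser*, and its action is denoted $a_0\in[A]$. There are also $D$ *clocks*, each consisting of $n$ agents with actions $\pm1$. The agents of a clock are indexed by $(e,l)\in[n_0]\times[1000]$, and agent $(e,l)$ has threshold $\vartheta_l=-1+(2l-1)\nu$. Write $a^{(k)}$ for the joint action of clock $k$.

This uses $1+Dn\le CL^2$ agents. Surplus agents have no effect and no reward, and surplus actions duplicate existing ones.

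**States.** Let $S_0$ be the largest multiple of $W$ with $S_0\le S-2D-2$, so that $S_0\ge S/2$. There are *hub states* $s\in[S_0]$ and *pairs* $(k,\pm1)$ for $0\le k\le D$. Any remaining state is never entered, pays nothing, and moves to a uniform hub state.

**Hidden keys.** Draw keys $u_0,\dots,u_N\in\{\pm1\}^{n_0}$ independently and uniformly. For $a\in[-1,1]^n$, define the scores
$$v_j(a)=\frac1n\sum_{e,l}a_{e,l}\,u_j(e)\quad(j\le N),\qquad v_j(a)=0\quad(j>N).$$
Let $\mu(\cdot|a)$ be the law of $\min\{N,\Psi(v(a)+\xi)\}$, where $\xi$ is uniform on $[0,\nu]$ and is added to every coordinate.

For an agent $i=(e,l)$, let $a^{-i}$ be $a$ with entry $i$ set to zero, and put
$$f_i(a)=\sum_j\mu(j|a^{-i})\,u_j(e).$$
This quantity does not depend on $a_i$.

**Hidden table.** Let $\mathrm{idx}(a)$ be the largest $j$ with $v_j(a)+v_{j+1}(a)\ge0.65$, or $0$ if there is none. The *cell* of a hub state $s$ and a joint action $a$ is
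$$z(s,a)=\Big(s,\ \big(\lfloor(\mathrm{idx}(a^{(k)})+s)/W\rfloor\big)_{k\in[D]}\Big).$$
Independently for each cell $z$, let $g(z)$ be $0$ with probability $1/2$, and uniform on $[A]$ otherwise. The value $0$ means that no guess is correct.

**Transitions.**

- From a hub state, the game moves to a uniform hub state with probability $1/2$. For each $k$, it moves to pair $k$ with a fresh sign with probability $\alpha_k/2$.
- From $(k,\sigma)$, the game stays put with probability $1-\alpha_k$. It moves to a uniform hub state with probability $\alpha_k/2$, and draws a fresh sign in pair $k$ with probability $\alpha_k/2$.

For $k\ge1$, a fresh sign in pair $k$ has mean $\frac\nu n\sum_ia_i^{(k)}$. A fresh sign in pair $0$ has mean $\varepsilon_1\mathbb 1\{a_0=g(z(s,a))\}$ when drawn from a hub state $s$, and mean zero otherwise.

Every state moves to a uniform hub state with probability at least $1/\tau$. So the game is $(1/\tau)$-contaminated.

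**Rewards.** Let $\kappa=\nu/(2n)$. Agent $i=(e,l)$ of clock $k$ receives $-\kappa\vartheta_la_i$ at hub states and $\sigma f_i(a^{(k)})-\kappa\vartheta_la_i$ at $(k,\sigma)$. The guesser receives $\sigma$ at $(0,\sigma)$. All other rewards are zero.

The actual game pays $(r+2)/4\in[0,1]$. We compute with the unscaled rewards, which multiplies gaps by $4$.

**State distribution.** Start from the distribution that gives mass $1/(D+2)$ to the hub and to each pair, uniformly within each. Under every policy and at every time, each hub state has probability $1/((D+2)S_0)$ and each pair has probability $1/(D+2)$. Since fresh signs have mean at most $1/2$ in absolute value, each state $(k,\sigma)$ has probability at least $1/(4(D+2))$.

### B.3 Establishing the lower bound

Suppose that an algorithm with $M$ queries outputs an $\varepsilon$-CCE $\pi$ with probability at least $0.98$ on every such game. Let $t_0=\lceil7/\alpha_D\rceil$. By (1), there is a deterministic $T\ge t_0/\varepsilon$ with the following property. With probability at least $0.97$ over the game and the algorithm, no agent can gain more than $8\varepsilon T$ in $T$ steps.

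For a given agent, write $V_t^\star=V^{\star,\pi_{-i}}_{i,t:T}$ and $Q_t^\star=r_i+PV^\star_{t+1}$. On the event above, telescoping along the trajectory of $\pi$ gives, for every agent,
$$\sum_{t=1}^T\mathbb E_\pi\big[V_t^\star(s_t)-Q_t^\star(s_t,a_t)\big]\le8\varepsilon T.\tag{10}$$

Let $\bar\pi_{k,t}$ be the law of $a^{(k)}$ under $\pi_t$, averaged equally over the two states $(k,\pm1)$.

#### Step 1: the last key stays hidden

We claim that, with probability at least $0.99$,
$$\frac{|\langle u_j,u_{j'}\rangle|}{n_0}\le\nu\quad(j\ne j'),\qquad\frac1T\sum_{t=1}^T\bar\pi_{k,t}(v_N\ge0.1)\le\varepsilon\quad(k\in[D]).\tag{11}$$

Couple the algorithm with a surrogate run in which query $p$ is answered by the game built from $u_0,\dots,u_p$ only, that is, with $p$ in place of $N$. In the surrogate run, query $p$ is independent of $u_p,\dots,u_N$, and the output is independent of $u_N$. By Hoeffding's inequality, an action independent of $u_j$ has $v_j\ge0.1$ with probability at most $e^{-n_0/200}$.

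Suppose that query $p$ has $v_j(a^{(k)})<0.1$ for all $j\ge p$ and all $k$. Then, in both games, every comparison made by $\Psi$ or $\mathrm{idx}$ on a window or coordinate $j\ge p$ fails. The remaining comparisons agree, and all targets are at most $p$. So the two games give the same answer.

A union bound over queries and keys, together with Markov's inequality for the output, shows that (11) fails with probability at most
$$(MND+D/\varepsilon)e^{-n_0/200}+(N+1)^2e^{-\nu^2n_0/2}.$$
Since $M\le e^{3L}$, this is at most $0.01$ when $C_0$ is large.

Call the keys *separated* if the first part of (11) holds. For separated keys, every agent $i=(e,l)$ and action $a$ satisfy
$$\Big|f_i(a)-\sum_j\mu(j|a)u_j(e)\Big|\le2\nu.\tag{12}$$
To see this, suppose that $p$ indices have $v_j(a)\ge0.3$. Cauchy–Schwarz gives $0.09p^2\le p+\nu p^2$, so $p\le11$. A comparison in $\Psi$ can succeed, for $a$ or for $a^{-i}$, only if it involves one of these indices. There are at most $22\cdot4+11=99$ such comparisons. Since $\|v(a)-v(a^{-i})\|_\infty\le1/n$, each of them differs between $a$ and $a^{-i}$ only when $\xi$ lies in an interval of length $1/n$. So the two target laws are within total variation $99/(n\nu)\le\nu$.

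#### Step 2: the clocks follow the dynamics

Fix a clock $k$ and write $\alpha=\alpha_k$. Define probability vectors backward in time. Let $w^{T+1}$ be the point mass at $0$, and set
$$w^t=(1-\alpha)w^{t+1}+\alpha\,\mathbb E_{a\sim\bar\pi_{k,t}}\mu(\cdot|a),\qquad x_t(e)=\sum_jw^t_j\,u_j(e).$$
Call an action $a$ of this clock *faithful at $t$* if $a_{e,l}=\mathrm{sign}(x_{t+1}(e)-\vartheta_l)$ whenever $|x_{t+1}(e)-\vartheta_l|\ge5\nu$.

For a faithful action, the average of $a_{e,l}$ over $l$ is within $6\nu$ of $x_{t+1}(e)$. If the keys are separated, it follows that
$$\|v(a)-w^{t+1}\|_\infty\le7\nu.\tag{13}$$

Let $\mathrm{err}_{k,t}$ be the probability under $\bar\pi_{k,t}$ that $a$ is unfaithful at $t$ or has $v_N(a)\ge0.1$. Put $\gamma=20(D+2)n^2\varepsilon/\nu^2$. Call $\pi$ *orderly* if the keys are separated and the following hold for every clock $k$:

- $\frac1T\sum_t\mathrm{err}_{k,t}\le\gamma$.
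- For uniform $(t,s)\in[T]\times[S_0]$ and $a\sim\pi_t(\cdot|s)$, the action $a^{(k)}$ is unfaithful at $t$ with probability at most $\gamma$.

This property depends only on $\pi$ and the keys. We show that (10) and (11) imply it.

Fix an agent $i=(e,l)$ of clock $k$. By backward induction, its value $V_t^\star$ is the same at the two states of any pair other than $k$. Put
$$\tilde x_t=\tfrac\alpha2\big(V_t^\star(k,1)-V_t^\star(k,-1)\big).$$
At hub states and in pair $k$,
$$Q_t^\star(s,a)=\kappa a_i(\tilde x_{t+1}-\vartheta_l)+(\text{terms that do not involve }a_i).\tag{14}$$
At all other states, $Q_t^\star$ does not depend on $a$. The contribution of each time and state to (10) is therefore nonnegative, even when $\pi$ is correlated.

In pair $k$, the Bellman equation reads
$$V_t^\star(k,\sigma)=\mathbb E_{\pi_t(\cdot|(k,\sigma))}\Big[\sigma f_i+\kappa\tilde x_{t+1}\sum_{i'\ne i}a^{(k)}_{i'}\Big]+(1-\alpha)V_{t+1}^\star(k,\sigma)+b_t,$$
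where $b_t$ does not depend on $\sigma$. Subtracting the equations for the two signs gives
$$\big|\tilde x_t-(1-\alpha)\tilde x_{t+1}-\alpha\,\mathbb E_{\bar\pi_{k,t}}f_i\big|\le\tfrac{\alpha\nu}2|\tilde x_{t+1}|.$$
By induction $|\tilde x_t|\le2$. Combining this with (12), we get
$$|\tilde x_{t+1}-x_{t+1}(e)|\le3\nu+(1-\alpha)^{T-t}\le4\nu\qquad\text{for }t\le T-t_0.$$

By (14), a violation of faithfulness by agent $i$ at such a time, at a hub state or in pair $k$, costs that agent at least $2\kappa\nu=\nu^2/n$. Summing (10) over the $n$ agents, the expected number of such times with an unfaithful action is at most $8n^2\varepsilon T/\nu^2$.

Dividing by the state probabilities costs a factor of at most $2(D+2)$. The last $t_0$ steps and the event $v_N\ge0.1$ each add at most $\varepsilon$ to the averages. Both averages are therefore at most $\gamma$, so $\pi$ is orderly.

#### Step 3: an orderly policy rarely repeats a cell

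Let $\pi$ be orderly and fix a clock $k$. Moving backward from $T$, close an interval as soon as its sum of $\alpha_k\mathrm{err}_{k,t}$ exceeds $\nu$. This partitions $[T]$ into at most $1+\alpha_k\gamma T/\nu\le2\alpha_k\gamma T/\nu$ intervals.

On each interval $[t_1,t_2]$, define a corrected sequence starting from $\tilde w^{t_2+1}=w^{t_2+1}$. It follows the recursion for $w^t$ with one change: whenever $a$ is unfaithful or has $v_N(a)\ge0.1$, its target is replaced by $\Psi(\tilde w^{t+1})$. For $t\in[t_1,t_2]$,
$$\|\tilde w^{t+1}-w^{t+1}\|_\infty\le\alpha_k\sum_{t'=t_1+1}^{t_2}\mathrm{err}_{k,t'}\le\nu.$$
For every action whose target is not replaced, $\Psi(v(a)+\xi)\le N$, and (13) gives $\|v(a)+\xi-\tilde w^{t+1}\|_\infty\le9\nu$. So all targets are admissible, and Lemma 3 applies to the corrected sequence with time reversed.

Split each interval as in Lemma 3(a), and call the pieces *$k$-runs*. There are at most $4\alpha_k\gamma T/\nu$ of them. Put
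$$q_{k,t}=q(\tilde w^{t+1}),\qquad\Lambda_k=3\lceil5/\alpha_k\rceil(W+2),$$
where $\tilde w^{t+1}$ is taken from the interval containing $t$.

Call a time $t$ *good* if all of the following hold:

- $t\le T-t_0$.
- For each clock, $\tilde w^{t+1}$ is heavy.
- For each $k<D$, the $k$-run of $t$ contains all integers within $\Lambda_{k+1}$ of $t$.

By Lemma 3(b) and the bound on the number of runs, the fraction of times that are not good is $O(DW\gamma)=O(L^5\varepsilon)$. For small $c$, both this fraction and $D\gamma$ are at most $0.001$.

Now draw $(t,s)$ uniformly from $[T]\times[S_0]$, and draw $a\sim\pi_t(\cdot|s)$. Call the outcome *regular* if $t$ is good and, for every $k$, the action $a^{(k)}$ is faithful and $W$ does not divide $q_{k,t}+s$. Since $W$ divides $S_0$, the outcome is irregular with probability at most $0.001+D\gamma+D/W\le0.003$.

On a regular outcome, heaviness and (13) show that $v(a^{(k)})$ has a window of at least $0.65$. Window $\mathrm{idx}(a^{(k)})$ then has mass at least $0.63$ under $\tilde w^{t+1}$. Hence $\mathrm{idx}(a^{(k)})\in\{q_{k,t}-1,q_{k,t}\}$, and the cell is determined by $(t,s)$:
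$$z(s,a)=z_{t,s}:=\Big(s,\ \big(\lfloor(q_{k,t}+s)/W\rfloor\big)_{k\in[D]}\Big).$$

Consider two good times $t,t'$ in the same $D$-run with $z_{t,s}=z_{t',s}$. Lemma 3(a) gives $|t-t'|<\Lambda_D$. If $D>1$, they therefore lie in the same $(D-1)$-run, and so $|t-t'|<\Lambda_{D-1}$. Continuing down the clocks gives $|t-t'|<\Lambda_1$.

Let $\varphi(z,b)$ be the probability of a regular outcome with cell $z$ and $a_0=b$, and put $\varphi(z)=\sum_b\varphi(z,b)$. We have shown that
$$\sum_z\varphi(z)\ge0.997,\qquad\varphi(z)\le\omega:=\frac{4\Lambda_1\alpha_D\gamma}{\nu S_0}=O\Big(\frac{L^4\varepsilon}{S\tau}\Big).\tag{15}$$
If $\pi$ is not orderly, set $\varphi=0$. In all cases, $\varphi$ is a function of $\pi$ and the keys.

#### Step 4: the guesser must be right in most of these cells

Define
$$\mathrm{miss}(z)=\mathbb 1\{g(z)\ne0\}\sum_{b\ne g(z)}\varphi(z,b).$$
At a hub state, the guesser's $Q_t^\star(s,a)$ equals
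$$\tfrac{\varepsilon_1}2\big(1-(1-\alpha_0)^{T-t}\big)\,\mathbb 1\{a_0=g(z(s,a))\}$$
plus a term independent of $a$. At other states it does not depend on $a$.

Bound $V_t^\star(s)$ from below by letting the guesser play $g(z_{t,s})$ whenever this is an action. On a regular outcome, this corrects every miss. On an irregular outcome, it lowers the indicator by at most one. So (10) gives
$$\frac{\varepsilon_1}{2(D+2)}\Big(0.99\sum_z\mathrm{miss}(z)-0.003\Big)\le8\varepsilon,$$
and hence $\sum_z\mathrm{miss}(z)\le0.01$.

Inequalities (10) and (11) hold together with probability at least $0.96$, and $\sum_z\mathrm{miss}(z)\le1$ always. Therefore
$$\mathbb E\sum_z\varphi(z)\ge0.95,\qquad\mathbb E\sum_z\mathrm{miss}(z)\le0.05.\tag{16}$$

#### Step 5: combining the above results

Fix a cell $z$. Let $\mathbb P_b$ be the joint law of the keys, the other table entries, the algorithm's randomness and the transcript, given $g(z)=b$. Let $M_{z,b}$ count the queries in cell $z$ with $a_0=b$, and put $M_z=\sum_bM_{z,b}$.

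For $b\in[A]$, only these queries distinguish $\mathbb P_b$ from $\mathbb P_0$. Each contributes $\frac{\alpha_0}4\log\frac1{1-\varepsilon_1^2}\le\alpha_0\varepsilon_1^2$ to the divergence. By the chain rule and $\mathbb P(g(z)=0)=1/2$,
$$\chi_z:=\frac\omega A\sum_{b=1}^A\mathsf{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{\omega\alpha_0\varepsilon_1^2}A\,\mathbb E_0M_z\le\frac{2\omega\alpha_0\varepsilon_1^2}A\,\mathbb EM_z.$$

For a statistic $X\in[0,\omega]$, the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_b})^2\le\mathsf{KL}(\mathbb P_0\|\mathbb P_b)$ give
$$\big(\sqrt{\mathbb E_0X}-\sqrt{\mathbb E_bX}\big)^2\le\omega\,\mathsf{KL}(\mathbb P_0\|\mathbb P_b).$$
So each of the two expectations is at most twice the other plus $2\omega\,\mathsf{KL}(\mathbb P_0\|\mathbb P_b)$.

Apply this first to $X=\varphi(z)-\varphi(z,b)$ and then to $X=\varphi(z)$, and average over $b$. Since $A\ge2$, we obtain
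$$\tfrac12\mathbb E_0\varphi(z)\le4\,\mathbb E\,\mathrm{miss}(z)+2\chi_z,\qquad\mathbb E\varphi(z)\le\tfrac32\mathbb E_0\varphi(z)+\chi_z.$$
Hence $\mathbb E\varphi(z)\le12\,\mathbb E\,\mathrm{miss}(z)+7\chi_z$. Summing over $z$ and using (16),
$$0.95\le0.6+\frac{14\,\omega\alpha_0\varepsilon_1^2M}A.$$
By (15), $\alpha_0\le4/\tau$ and $\varepsilon_1=O(L\varepsilon)$, this forces $M=\Omega(\tau^2SA/(\varepsilon^3L^6))$. The implied constant does not depend on $c$, so a sufficiently small $c$ gives a contradiction. ∎

## Appendix C. Proof of Theorem 3

Let $\zeta=\varepsilon/18$, $H=\lceil\tau/\zeta\rceil$ and $d=mS$. For a decision rule $\pi$ and $V\in\mathbb R^S$, define
$$\mathcal T_i^\pi V(s)=\mathbb E_{\pi(\cdot|s)}[r_i(s,a)+V(s')],\qquad\mathcal B_i^\pi V(s)=\max_b\mathbb E_{b\times\pi_{-i}(\cdot|s)}[r_i(s,a)+V(s')].$$
Given $V=(V_i)_i\in[0,\tau+1]^d$, call $\mathsf{Stage}$ at every state with $\theta=\zeta/(18\tau^2)$ and additive accuracy $\zeta/2$. By Lemma 1 with $B=3\tau$, this uses $\widetilde O(SA\tau^2/\zeta^2)$ samples and returns a rule $\pi$ and vectors $V_i'$ with
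$$\mathcal B_i^\pi V_i-\zeta\le V_i'\le\mathcal T_i^\pi V_i+\zeta.\tag{17}$$
We use such calls to build a short list of rules that contains both a profitable plan and a punishment for each agent. The failure probability $\delta$ is divided equally among all calls and estimates.

### Step 1: choosing the queries

Let $\mathcal N$ be a $\zeta$-net of $\Delta([m])$ in the $\ell_1$ norm. A *candidate* is a tuple $\omega=(\lambda,h_0,h_1,\dots,h_m)$ with $\lambda\in\mathcal N$ and $h_i\in(\zeta\mathbb Z\cap[0,\tau])^S$. The logarithm of the number of candidates is $\widetilde O(d)$.

Let $G_\omega(V)\subset\mathbb R^d$ consist of the vectors with blocks $g_i=\lambda_i(e_{s_i}-e_{s_0})$, where $e_s$ is a standard basis vector and
$$s_i\in\arg\min(V_i-h_i),\qquad s_0\in\arg\max\Big(\sum_i\lambda_iV_i-h_0\Big).$$

**Lemma 4.** *For every nonempty set $\Omega$ of candidates, there is $V\in[0,\tau+1]^d$ with the following property. For each $y\in\mathbb R^d$, at least $|\Omega|/(d+1)$ candidates $\omega\in\Omega$ have some $g\in G_\omega(V)$ with $\langle g,y\rangle\le0$.*

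*Proof.* Call $\Omega'\subseteq\Omega$ *large* if $|\Omega'|>\frac d{d+1}|\Omega|$, and put
$$\mathcal C(V)=\bigcap_{\Omega'\text{ large}}\mathrm{conv}\bigcup_{\omega\in\Omega'}G_\omega(V).$$
Any $d+1$ large sets share a candidate, so $\mathcal C(V)$ is nonempty by Helly's theorem. For $U$ near $V$ we have $G_\omega(U)\subseteq G_\omega(V)$, so $\mathcal C$ has a closed graph.

Apply Kakutani's theorem to $(V,g)\mapsto\arg\max_U\langle g,U\rangle\times\mathcal C(V)$ on $[0,\tau+1]^d\times[-1,1]^d$. We obtain $g\in\mathcal C(V)$ such that $V$ maximizes $\langle g,\cdot\rangle$ over the box.

Each block $g_i$ sums to zero. If $g_i\ne0$, there are states with $g_i(s)>0>g_i(s')$, and so $V_i(s)=\tau+1$ and $V_i(s')=0$. But $g_i(s)>0$ means that $s$ minimizes $V_i-h_i$ for some candidate. This is impossible because $\mathrm{sp}(h_i)\le\tau$. Hence $0\in\mathcal C(V)$.

It follows that the candidates with $\langle g,y\rangle>0$ for all $g\in G_\omega(V)$ do not form a large set. ∎

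Start with all candidates. In round $j$, choose $V$ by Lemma 4 and obtain $(\pi^j,V')$ satisfying (17). Delete every candidate that has some $g\in G_\omega(V)$ with $\langle g,V'-V\rangle\le0$. After $J=\widetilde O(d^2)$ rounds, no candidate remains.

### Step 2: the list contains an enforceable plan

Let $\Pi$ be the finite set of stationary policies that use, at each state, one of the rules $\pi^1,\dots,\pi^J$. For $\sigma\in\Pi$, define
$$F_i(\sigma)=\frac1H\min_sV^\sigma_{i,1:H}(s),\qquad P_i(\sigma)=\frac1H\max_sV^{\star,\sigma_{-i}}_{i,1:H}(s),\qquad P_i^*=\min_{\sigma\in\Pi}P_i(\sigma).$$
We claim that some distribution $\mu$ on $\Pi$ satisfies
$$\mathbb E_{\sigma\sim\mu}F_i(\sigma)\ge P_i^*-10\zeta\quad\text{for all }i.\tag{18}$$

Fix $\lambda\in\mathcal N$. Put $\beta=1-1/H$ and $\mathcal T_0^\pi=\sum_i\lambda_i\mathcal T_i^\pi$. Let $h_0,\dots,h_m$ be the unique solutions of
$$h_0=\max_j\mathcal T_0^{\pi^j}(\beta h_0),\qquad h_i=\min_j\mathcal B_i^{\pi^j}(\beta h_i).$$
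Each is the discounted value of a stationary joint policy, and hence a convex combination of finite-horizon values. By (2), each has span at most $\tau$. With $u_i=(1-\beta)\min h_i$, it follows that
$$u_0\le\max_j\mathcal T_0^{\pi^j}h_0-h_0\le u_0+\zeta,\qquad u_i\le\min_j\mathcal B_i^{\pi^j}h_i-h_i\le u_i+\zeta.\tag{19}$$
Select an optimal $j$ at each state and iterate (19) for $H$ steps. This gives $P_i^*\le u_i+2\zeta$. It also gives some $\sigma\in\Pi$ with $\sum_i\lambda_iF_i(\sigma)\ge u_0-2\zeta$.

Shift each $h_i$ to have minimum zero, and round it down to the grid. Together with $\lambda$, this produces a candidate, which was deleted in some round $j$. Let $V,V'$ belong to that round, and let $s_0,\dots,s_m$ be the states that caused the deletion.

The choice of $s_i$ gives $V_i-V_i(s_i)\ge h_i-h_i(s_i)-\zeta$. Similarly, the choice of $s_0$ gives $\sum_i\lambda_i(V_i-V_i(s_0))\le h_0-h_0(s_0)+\zeta$. By (17) and (19),
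$$(V_i'-V_i)(s_i)\ge u_i-2\zeta,\qquad\sum_i\lambda_i(V_i'-V_i)(s_0)\le u_0+3\zeta.$$
The deletion rule therefore implies $\sum_i\lambda_iu_i\le u_0+5\zeta$. Hence $\sum_i\lambda_i(F_i(\sigma)-P_i^*)\ge-9\zeta$.

Passing from $\mathcal N$ to all of $\Delta([m])$ costs a further $\zeta$. The minimax theorem then gives (18).

### Step 3: constructing the policy

For every rule $\pi^j$ and state $s$, estimate the mean rewards and the next-state law. Do this both under $\pi^j$ and under each unilateral deviation to a fixed action. We require error at most $\zeta$ in the rewards and $\zeta/\tau$ in total variation.

Each estimate takes $\widetilde O(S\tau^2/\zeta^2)$ samples, and there are at most $JS(1+mA)$ of them. The total is $\widetilde O(m^3\tau^2S^4A/\varepsilon^2)$, which dominates the cost of Step 1.

The true values have span at most $\tau$. By backward induction, the estimated model therefore gives every $F_i(\sigma)$ and $P_i(\sigma)$ to within $2\zeta$. Let $\sigma^i$ minimize the estimate of $P_i$. By (18), we can choose $\mu$ satisfying the estimated version of (18) with slack $14\zeta$. Then
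$$\bar F_i:=\mathbb E_{\sigma\sim\mu}F_i(\sigma)\ge P_i(\sigma^i)-18\zeta.$$

The output policy works in blocks of $H$ steps. At the start of each block it draws a fresh $\sigma\sim\mu$ and recommends actions from $\sigma$. If agent $i$ is the first to disobey, then from the next block on, the others are told to follow $\sigma^i_{-i}$ forever and agent $i$ receives a constant recommendation.

An obedient agent earns between $H\bar F_i$ and $H(\bar F_i+\zeta)$ per block in expectation. In a block before its punishment begins, a deviating agent earns at most $H(\bar F_i+\zeta)$, plus $H$ times the probability that it first disobeys in that block. These probabilities sum to at most one over all blocks. In a punishment block, it earns at most $HP_i(\sigma^i)\le H(\bar F_i+18\zeta)$. Thus the gap is at most $18\zeta=\varepsilon$. ∎
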